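# Tight Mixing Bounds for Leverage-Score Walks on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an interior point random walk can mix on a polytope when each step may use only $k$ rounds of leverage scores. For a polytope in $\mathbb R^d$ with $n$ constraints and fixed $k$, the optimal warm-start mixing time is $\Theta\big(d^2(n/d)^{1/(k+1)}\big)$. In particular, the $O(nd)$ bound for the Dikin walk and the $O(n^{1/2}d^{3/2})$ bound of Chen, Dwivedi, Wainwright and Yu for the Vaidya walk are tight up to constants, however these walks are tuned. The lower bound holds on one polytope without redundant constraints. It allows arbitrary position-dependent step sizes, any reversible acceptance rule, and any weighting in which constraints with similar scores receive similar weights. The upper bound is attained by an iterated Vaidya walk. We also show that algorithms that treat the constraints symmetrically need $\Omega(\log(n/d)/\log\log(n/d))$ leverage score computations to find constant-factor John weights.

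## 1 Introduction

Sampling uniformly from a polytope is a basic step in volume computation, randomized optimization and constrained inference. When the polytope is given as $\mathcal K=\{x\in\mathbb R^d\mid Ax\le b\}$ with $A\in\mathbb R^{n\times d}$, interior point methods suggest a natural family of Markov chains. Such a chain assigns a weight to each constraint, forms the corresponding ellipsoid at the current point, and proposes a Gaussian step of that shape.

The choice of weights governs both the number of steps and their cost. The Dikin walk of Kannan and Narayanan (2012) uses equal weights and mixes in $O(nd)$ steps from a warm start. Chen et al. (2018) introduced two alternatives. Their Vaidya walk computes leverage scores once per step and mixes in $O(n^{1/2}d^{3/2})$ steps. Their John walk solves a convex program at every step, at the cost of polylogarithmically many such computations. They proved a $\tilde O(d^{5/2})$ bound for it and conjectured $\tilde O(d^2)$. After progress by Kook (2026), this rate was established by Chen and Kook (2026); see also Lu (2026) for the related Lee–Sidford walk.

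These upper bounds leave open whether the more expensive weights are needed. The Vaidya walk might be much faster with a better step size, or with a better function of the same leverage scores. The standard slow example, a cube with every constraint repeated many times, does not decide the matter. Repetition leaves the Vaidya matrix unchanged and multiplies the Dikin matrix by a scalar, so retuning the radius removes the slowdown. We are not aware of an earlier lower bound for the Vaidya walk that survives such tuning.

**Our contributions:** We construct a polytope on which every walk that uses $k$ rounds of leverage scores, in the sense of Section 3.1, needs $\Omega\big(d^2(n/d)^{1/(k+1)}\big)$ steps. The walk may be designed for this particular polytope. The case $k=1$ shows that Theorem 1 of Chen et al. (2018) is sharp in both $n$ and $d$, with no logarithmic gap. We then give a walk that attains the bound for every fixed $k$. For example, a second round lowers the mixing time to $n^{1/3}d^{5/3}$, and no further. Finally, we prove a nearly logarithmic lower bound on the number of rounds that symmetric algorithms need to compute John weights.

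Section 2 reviews the walks and related work, and Section 3 states the results. Section 4 proves the main lower bound, and Section 5 discusses its scope. The other two theorems are proved in the appendices.

**Notation:** We write $C$ for universal positive constants and $\|\cdot\|$ for the Euclidean norm. For positive numbers or positive definite matrices, $X\approx_\beta Y$ means $e^{-\beta}Y\preceq X\preceq e^\beta Y$. This relation is preserved by sums and inverses. Functions of vectors, and inequalities between vectors, are understood entrywise.

## 2 Background and problem set-up

### 2.1 Markov chains and mixing

Throughout, $\mathcal K$ is bounded with nonempty interior, the rows $a_i^\top$ of $A$ are nonzero, and $\pi^*$ is the uniform distribution on $\mathcal K$. A distribution $\mu_0$ is *$M$-warm* if $\mu_0\le M\pi^*$. For a chain with transition operator $\mathcal T$, let
$$N_{\rm mix}(\delta;\mu_0):=\min\{N\mid \|\mathcal T^N(\mu_0)-\pi^*\|_{\rm TV}\le\delta\}.$$
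The lazy version of a chain stays put with probability $1/2$ and otherwise takes a step.

### 2.2 Sampling from polytopes

For $x\in\operatorname{int}\mathcal K$, let $s_{x,i}:=b_i-a_i^\top x$. Given weights $w\in\mathbb R^n_{>0}$, define
$$H_x(w):=\sum_{i=1}^n w_i\frac{a_ia_i^\top}{s_{x,i}^2},\qquad \theta_{x,i}(w):=\frac{a_i^\top H_x(w)^{-1}a_i}{s_{x,i}^2},\qquad \sigma_{x,i}(w):=w_i\,\theta_{x,i}(w).$$
The $\theta_{x,i}$ are the *slack sensitivities* and the $\sigma_{x,i}$ are the *leverage scores*. Computing either vector takes $O(nd^2)$ operations.

All walks in this paper propose $z\sim\mathcal N(x,H_x(w_x)^{-1})$, with the step size absorbed into the scale of $w_x$. Up to this scale, the three known choices are as follows.

**Dikin walk:** $w_{x,i}=1$.

**Vaidya walk:** $w_{x,i}=\sigma_{x,i}(\mathbf 1)+d/n$.

**John walk:** $w_x$ solves $w=\sigma_x(w^\alpha)+\frac d{2n}\mathbf 1$, where $\alpha=1-1/\log_2(2n/d)$.

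### 2.3 Mixing time comparisons and related work

| Random walk | Rounds per step | Upper bound | Lower bound (Theorem 1) |
|---|---|---|---|
| Dikin | $0$ | $nd$ (Kannan and Narayanan, 2012) | $nd$ |
| Vaidya | $1$ | $n^{1/2}d^{3/2}$ (Chen et al., 2018) | $n^{1/2}d^{3/2}$ |
| Iterated Vaidya | fixed $k$ | $d^2(n/d)^{1/(k+1)}$ (Theorem 2) | $d^2(n/d)^{1/(k+1)}$ |
| John | polylogarithmic | $\tilde O(d^2)$ (Chen and Kook, 2026) | not covered |

**Table 1.** Worst-case mixing times for constant warmness and accuracy.

Several of our ideas have precedents. Lower bounds for Metropolized chains often combine one slow coordinate with many coordinates that force long steps to be rejected; see Lee et al. (2021). Deza et al. (2008) used rapidly growing numbers of redundant constraints to distort the central path. Our round-by-round argument resembles the indistinguishability proofs of distributed computing (Kuhn et al., 2016).

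The weights in our upper bound are those of Cohen et al. (2019), who introduced them to approximate the John ellipsoid. Pairing a proposal with its reflection is familiar from the analysis of random walk Metropolis (Andrieu et al., 2024). Like Lu (2026), we bound the overlap of two transition distributions through their common accepted density.

## 3 Main results

### 3.1 Walks with $k$ rounds of leverage scores

We allow the weights to depend on the polytope and the current point in any way, subject to one condition. Two constraints can receive very different weights only if an earlier round gave them different scores.

**Definition.** Fix an integer $L\ge1$. Let $\mathcal W_0(x)$ be the set of positive constant vectors. For $j\ge0$, let $\mathcal W_{j+1}(x)$ be the set of $w\in\mathbb R^n_{>0}$ such that
$$\Big|\log\frac{w_i}{w_{i'}}\Big|\le L\sup_{v\in\mathcal W_j(x)}\Big|\log\frac{\theta_{x,i}(v)}{\theta_{x,i'}(v)}\Big|\qquad\text{for all }i,i'.\tag{1}$$
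A *$(k,L)$-walk* is a $\pi^*$-reversible chain that, at state $x$, draws $z\sim\mathcal N(x,H_x(w_x)^{-1})$ and then either moves to $z$ or stays at $x$. Here $x\mapsto w_x\in\mathcal W_k(x)$ is any measurable map.

The sets $\mathcal W_j(x)$ increase with $j$ and are closed under positive linear combinations. Because of the supremum in (1), a round may contain any number of parallel computations.

The Dikin walk with any position-dependent radius is a $(0,1)$-walk. The Vaidya walk is a $(1,1)$-walk, again with any position-dependent radius, and with any nonnegative offset in place of $d/n$. More generally, the weights $f(\sigma_{x,i}(\mathbf 1))$ give a $(1,L)$-walk whenever $u\mapsto\log f(e^u)$ is $L$-Lipschitz.

**Iterated Vaidya walk:** Write
$$\gamma_k:=(n/d)^{1/(k+1)},\qquad r:=4^{-k}/100,\qquad h:=\frac{r^2}{d\gamma_k},$$
and define
$$w_x^{(0)}:=\frac dn\mathbf 1,\qquad w_x^{(j+1)}:=\sigma_x(w_x^{(j)}),\qquad \bar w_x:=\frac1{k+1}\sum_{j=0}^k w_x^{(j)},\qquad G_x:=H_x(\bar w_x).$$
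Let $p_x$ be the density of $\mathcal N(x,hG_x^{-1})$.

> **Algorithm 1: One step of the $k$-round iterated Vaidya walk from $x$**
> 1. With probability $1/2$, stay at $x$.
> 2. Otherwise draw $z\sim p_x$. If $z\notin\operatorname{int}\mathcal K$, stay at $x$.
> 3. Otherwise move to $z$ with probability $\min\{1,p_z(x)/p_x(z)\}$.

A step costs $O((k+1)nd^2)$ operations. Up to the constant in the radius, $k=0$ gives the Dikin walk and $k=1$ gives the Vaidya walk. Since $w^{(j)}_{x,i}=\frac dn\prod_{l<j}\theta_{x,i}(w_x^{(l)})$, Algorithm 1 is a $(k,L)$-walk for every $L\ge\max\{k,1\}$.

### 3.2 Mixing time bounds for warm start

**Theorem 1.** *Let $k\ge0$ and $L\ge1$ be integers, and set $B:=34(2L)^{k+1}$ and $\Lambda:=(2B)^{3k+12}$. For all $d\ge\Lambda$ and $n\ge\Lambda d$, there are a polytope in $\mathbb R^d$ with $n$ constraints, each defining a different facet, and a $2$-warm distribution $\mu_0$, such that every $(k,L)$-walk satisfies*
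$$\|\mathcal T^N(\mu_0)-\pi^*\|_{\rm TV}\ge\frac1{24}\exp\Big(-\frac{\Lambda N}{d^2(n/d)^{1/(k+1)}}\Big)\qquad\text{for all }N\ge0.$$

The proof is in Section 4. The next theorem, proved in Appendix A, shows that the rate is attained.

**Theorem 2.** *For every polytope, every $k\ge0$, every $M$-warm $\mu_0$ and every $\delta\in(0,1)$, the $k$-round iterated Vaidya walk satisfies*
$$\|\mathcal T^N(\mu_0)-\pi^*\|_{\rm TV}\le\delta\qquad\text{for all }N\ge C\,16^k\,d^2(n/d)^{1/(k+1)}\log\frac{\sqrt M}\delta.$$

Combining the two theorems gives the optimal rate.

**Corollary 3.** *Fix $k\ge0$ and $L\ge\max\{k,1\}$. For $d\ge\Lambda$, $n\ge\Lambda d$ and $\delta\le1/100$,*
$$\sup_{\mathcal K}\ \inf_{(k,L)\text{-walks}}\ \sup_{2\text{-warm }\mu_0}N_{\rm mix}(\delta;\mu_0)=\Theta\Big(n^{\frac1{k+1}}\,d^{\,2-\frac1{k+1}}\log\frac1\delta\Big),$$
*where $\mathcal K$ ranges over polytopes in $\mathbb R^d$ with $n$ constraints, and the constants depend only on $k$ and $L$.*

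Chen et al. (2018) observed that the exponents of $n$ and $d$ sum to two for both the Dikin and Vaidya walks. Corollary 3 shows that this holds for the optimal rate at every fixed number of rounds.

Since $\Lambda\le(2L)^{C(k+1)^2}$, Theorem 1 also applies when $k$ and $L$ grow. For fixed $k$, rules as steep as $\sigma^{\log n}$ can gain at most polylogarithmic factors. For growing $k$, take $n=d^2$ and $L$ polylogarithmic in $d$. If $(k+1)^3\log\log d$ is at most a small multiple of $\log d$, then $\Lambda\le d^{1/(2k+2)}$, and the mixing time is $\Omega(d^{2+1/(2k+2)})$. Such a walk therefore needs $k=\Omega\big((\log d/\log\log d)^{1/3}\big)$ rounds to match the $\tilde O(d^2)$ rate of the John walk.

### 3.3 The cost of John weights

If we ask only about the ellipsoid at a given point, no Lipschitz condition is needed. Define the *distortion*
$$D_x(w):=\frac1d\Big(\sum_iw_i\Big)\max_i\theta_{x,i}(w)\ge1.$$
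The John weights have distortion at most $6$ (Chen et al., 2018, Section 5.1). Cohen et al. (2019, Lemmas 3.1 and 3.5) proved that
$$\sum_i\bar w_{x,i}=d\qquad\text{and}\qquad\max_i\theta_{x,i}(\bar w_x)\le\gamma_k,\tag{2}$$
so $O(\log(n/d))$ rounds give constant distortion.

Define $\mathcal W_j^\infty(x)$ as before, but replace (1) by the requirement that $w_i=w_{i'}$ whenever the supremum in (1) is zero. The set $\mathcal W_k^\infty(x)$ contains the output of every deterministic algorithm that sees the constraints only through $k$ exact leverage score queries, and whose queries and output commute with relabeling the constraints.

**Theorem 4.** *Let $k\ge0$ and $\rho\ge k+2$ be integers, and let $d$ be a multiple of $k+2$. There is an origin-symmetric polytope in $\mathbb R^d$, described by $n\le16\rho^{k+1}d$ constraints with repetitions allowed, such that*
$$D_0(w)\ge\frac\rho{k+2}\ge\frac1{k+2}\Big(\frac n{16d}\Big)^{1/(k+1)}\qquad\text{for all }w\in\mathcal W_k^\infty(0).$$

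The proof is in Appendix B. Taking $\rho$ to be a large constant multiple of $k+2$ shows that these algorithms need $\Omega(\log(n/d)/\log\log(n/d))$ rounds for any constant distortion. This complements the lower bound of Li et al. (2026), which concerns the dependence on accuracy for the specific averaged iterates $\bar w$.

### 3.4 Proof sketch

The polytope in Theorem 1 is built from blocks of dimension $k+2$. The facets of a block have levels $0,\dots,k+1$, and each level has about $\gamma_k$ times fewer facets than the one before. The normals of level $c$ are close to $\pm e_c$, with a small tilt into all later coordinates. Together, these tilts outweigh all later levels and make their scores nearly equal. Each round therefore separates at most one more level from the rest. After $k$ rounds the last coordinate is still hidden, and the proposal variance along it is too large by a factor of about $\gamma_k$.

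We use order $d$ blocks in two ways. Half of them form a Cartesian product, which forces accepted steps to have variance $O(1/d)$ in the hidden coordinates. The other half are weakly tied to one extra coordinate $t$, which makes the variance along $t$ smaller by a further factor of $d\gamma_k$. Thus $t$ needs order $d^2\gamma_k$ steps to move a constant distance.

## 4 Proofs

### 4.1 The polytope

Set
$$\epsilon:=\frac1B,\quad \rho:=\Big\lfloor\Big(\frac n{Bd}\Big)^{\frac1{k+1}}\Big\rfloor,\quad \phi:=\frac B\rho,\quad m:=\Big\lfloor\frac{d-3}{2k+4}\Big\rfloor,\quad p:=(2B)^{-(k+2)}.$$
We have $B\ge34(k+2)$, and the hypotheses of Theorem 1 give
$$\rho\ge B^3,\qquad\phi\le\epsilon^2,\qquad\rho\ge\frac{\gamma_k}{2B},\qquad m\ge\frac dB,\qquad pm\ge16B^2.\tag{3}$$

Let $e_0,\dots,e_{k+1}$ be the standard basis of $\mathbb R^{k+2}$. For $0\le c\le k$, a *vector of level $c$* is a unit vector of the form
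$$a=\pm\sqrt{1-(k+1-c)u\phi}\;e_c+\sqrt{u\phi}\sum_{l=c+1}^{k+1}\pm e_l,\qquad u\in[1,1+\epsilon].$$
Each value of $u$ gives an orbit of $2^{k+2-c}$ vectors under sign changes. Since $2(k+1)\phi\le\epsilon/2$, the coordinates $a(l)$ of such a vector satisfy
$$a(l)=0\ \ (l<c),\qquad a(c)^2\approx_\epsilon1,\qquad a(l)^2\approx_\epsilon\phi\ \ (l>c).\tag{4}$$
The vectors of level $k+1$ are $\pm e_{k+1}$.

Let $n_c:=3\cdot2^{k+2}\rho^{k+1-c}$ for $c\le k$. Choose sets $U$ and $U'$ that are unions of orbits and contain $\pm e_{k+1}$, such that for each $c\le k$, the set $U$ has $n_c$ distinct vectors of level $c$ and $U'$ has $n_c/3$.

Write a point of $\mathbb R^d$ as $x=(y_1,\dots,y_{2m},t,x')$, with *blocks* $y_g\in\mathbb R^{k+2}$, a scalar $t$, and $x'\in\mathbb R^{d'}$ for some $d'\ge2$. The polytope $\mathcal K$ is defined by
$$\begin{aligned}
&a^\top y_g\le1&&\text{for }a\in U,\ g\le m&&(\textit{free blocks}),\\
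&a^\top y_g\le1,\quad a^\top y_g\pm\epsilon t\le1+\epsilon/2&&\text{for }a\in U',\ g>m&&(\textit{tied blocks}),\\
&|t|\le1,\quad x'\in Q_0.
\end{aligned}$$
A constraint of a block inherits the level of its vector $a$. Every block has exactly $n_c$ constraints of each level $c\le k$, and at most six of level $k+1$.

The blocks use at most $2m\cdot2n_0\le dn_0\le n/4$ constraints. The factor $Q_0$ is only padding. It is any polytope in $\mathbb R^{d'}$ whose number of facets brings the total to $n$, and it exists because $d'\ge2$ and this number exceeds $d'$.

For fixed $t\in[-1,1]$, the section of $\mathcal K$ is the product of $Q_0$ and one bounded origin-symmetric polytope $Q_g(t)$ for each block. Define
$$r_g:=\min\{u\ge0\mid y_g\in uQ_g(t)\},\qquad\ell_g:=-\log(1-r_g).$$
We call block $g$ *$\omega$-central* at $x$ if $\ell_g\le\omega$. We call $y_g(k+1)$ its *hidden coordinate*.

### 4.2 Auxiliary results

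**Lemma 5.** *The polytope $\mathcal K$ has the following properties.*

*(a) Its $n$ constraints define $n$ different facets.*

*(b) Under $\pi^*$, we have $\mathbb E\,t=0$ and $\mathbb E\,t^2\ge1/12$.*

*(c) Under $\pi^*$, the $\ell_g$ are independent, with $\mathbb P[\ell_g\le\epsilon]\ge p$ and $\mathbb P[\ell_g>u]\le(k+2)e^{-u}$ for $u\ge0$.*

*(d) Every constraint $i$ of block $g$ satisfies $|\log s_{x,i}|\le\ell_g+2\epsilon$.*

The next lemma is the main step. It says that all admissible proposals are much wider in the hidden coordinates than in $t$.

**Lemma 6.** *Let $\omega\ge\epsilon$ and $q\ge B$. Suppose that at least $q$ free blocks and at least $q$ tied blocks are $\omega$-central at $x$. For every $w\in\mathcal W_k(x)$ there is $v>0$ such that, under $\mathcal N(x,H_x(w)^{-1})$, the hidden coordinate of every $\omega$-central block has variance at least $v$, while*
$$\operatorname{Var}(t)\le\frac{2B^3e^{B\omega}}{q\rho}\,v.$$

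The last lemma will let us bound acceptance without examining the acceptance rule.

**Lemma 7.** *Let $y\in[-1,1]^m$. Let $\xi$ have independent centered Gaussian coordinates, at least $q\ge4$ of which have variance at least $v$. Then $\mathbb P[\|y+\xi\|\le\|y\|]\le8/(qv)$.*

### 4.3 Proof of Theorem 1

Fix a $(k,L)$-walk with Markov operator $P$ on $L^2(\pi^*)$. We show that the function $t$ has a small Dirichlet form.

**Step (A): Reduction to proposals.** Let $F(x):=\sum_{g\le m}y_g(k+1)^2$, and let $(X_0,X_1)$ be a stationary step of the walk. This pair is exchangeable by reversibility, so
$$\langle t,(I-P)t\rangle=\tfrac12\mathbb E\big(t(X_1)-t(X_0)\big)^2\le\mathbb E\big[(t(X_1)-t(X_0))^2\,\mathbf 1\{F(X_1)\le F(X_0)\}\big].$$
The state $X_1$ equals either $X_0$ or the proposal. The right side is therefore at most $\mathbb E_{\pi^*}S(x)$, where
$$S(x):=\mathbb E_{z\sim\mathcal N(x,H_x(w_x)^{-1})}\big[(t(z)-t(x))^2\,\mathbf 1\{F(z)\le F(x)\}\big].$$
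Each free block is a direct summand of $H_x(w_x)$. Under the proposal, the free blocks are thus independent of each other and of $t$. Whenever the hypothesis of Lemma 6 holds, Lemmas 6 and 7 give
$$S(x)\le\frac{2B^3e^{B\omega}v}{q\rho}\cdot\frac8{qv}=\frac{16B^3e^{B\omega}}{q^2\rho}.\tag{5}$$
The scale $v$ has cancelled, so this bound holds for every step size.

**Step (B): Averaging over $x$.** Let $E$ be the event that at least $pm/2$ blocks of each kind are $\epsilon$-central. On $E$ we apply (5) with $\omega=\epsilon$ and $q=pm/2$. Lemma 5(c), Chernoff's bound and (3) give
$$\pi^*(E^c)\le2e^{-pm/8}\le2e^{-2B^2}.$$

On $E^c$ we apply (5) with $q=m/2$ and $\omega=\omega(x)$, the smallest $\omega\ge\epsilon$ for which at least half the blocks of each kind are $\omega$-central. For $u\ge1$, Lemma 5(c) gives $\mathbb P[e^{\ell_g}>Bu]\le1/(4u)$. A union bound over sets of blocks yields
$$\mathbb P[e^{\omega(x)}>Bu]\le2\cdot2^m(4u)^{-m/2}=2u^{-m/2}.$$
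Since $m\ge8B$, integrating this tail gives $\mathbb E\,e^{2B\omega(x)}\le3B^{2B}$. By Cauchy–Schwarz,
$$\mathbb E\big[e^{B\omega(x)}\mathbf 1_{E^c}\big]\le\sqrt6\,B^Be^{-B^2}\le1.$$
Adding the two contributions, we obtain
$$\mathbb E_{\pi^*}S(x)\le\frac{64B^3}{m^2\rho}\Big(\frac e{p^2}+1\Big)\le\frac{256B^3}{p^2m^2\rho}.$$
Lemma 5(b) and (3) now imply
$$\lambda:=\frac{\langle t,(I-P)t\rangle}{\langle t,t\rangle}\le\frac{96\,(2B)^{2k+10}}{d^2\gamma_k}\le\frac\Lambda{4d^2\gamma_k}\le\frac12.$$

**Step (C): Total variation.** Let $\mu_0$ have density $1+t$ with respect to $\pi^*$. It is a $2$-warm probability distribution. The spectral theorem and Jensen's inequality give
$$\int t\,d\mathcal T^{2N}(\mu_0)=\langle t,P^{2N}t\rangle\ge(1-\lambda)^{2N}\langle t,t\rangle\ge\frac{e^{-4\lambda N}}{12}.$$
Since $|t|\le1$ and $\mathbb E_{\pi^*}t=0$, the left side is at most $2\|\mathcal T^{2N}(\mu_0)-\pi^*\|_{\rm TV}$. This in turn is at most $2\|\mathcal T^N(\mu_0)-\pi^*\|_{\rm TV}$, which proves the theorem. ∎

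### 4.4 Proof of Lemma 5

For (a), it suffices to find for each constraint a point of $\mathcal K$ at which no other constraint is tight. Unspecified coordinates are zero, except that $x'$ lies in the interior of $Q_0$.

- For $a^\top y_g\le1$, take $y_g=a$.
- For $a^\top y_g\pm\epsilon t\le1+\epsilon/2$, take $y_g=(1-\epsilon/4)a$ and $t=\pm3/4$.
- For the remaining constraints, take $t=\pm1$, or take $x'$ in the relative interior of a facet of $Q_0$.

The first two choices work because distinct unit vectors have inner product less than one.

For (b), the section $Q_g(t)$ of a free block does not depend on $t$. That of a tied block is $\min\{1,1+\epsilon/2-\epsilon|t|\}\,Q_g(0)$. The density of $t$ is therefore even, and equals its maximum throughout $[-1/2,1/2]$. Hence it is at most one, which implies $\mathbb E\,t^2\ge1/12$.

For (c), given $t$, the blocks are independent and uniform on their sections. Thus $\mathbb P[r_g\le u\mid t]=u^{k+2}$ for $u\in[0,1]$, whatever the value of $t$. The $\ell_g$ are therefore independent with $\mathbb P[\ell_g\le u]=(1-e^{-u})^{k+2}$, and both bounds follow.

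For (d), at fixed $t$ the constraint reads $a^\top y_g\le b(t)$ with $b(t)\in[1-\epsilon/2,1+3\epsilon/2]$. It holds on the symmetric set $Q_g(t)$, so $|a^\top y_g|\le r_g\,b(t)$. The slack lies between $(1-r_g)b(t)$ and $(1+r_g)b(t)$, as required. ∎

### 4.5 Proof of Lemma 6

Call a constraint *central* if it belongs to an $\omega$-central block, and let $c(i)$ denote its level. By Lemma 5(d), central constraints satisfy $s_{x,i}^{-2}\approx_{6\omega}1$.

Define $\beta_0:=0$ and $\beta_{j+1}:=2L(\beta_j+17\omega)$. Then $\beta_j+34\omega\le34\omega(2L)^j$, and in particular
$$2\beta_k+17\omega\le B\omega.\tag{6}$$
We prove the following claim by induction on $j=0,\dots,k$.

> $(\mathrm I_j)$ If $w\in\mathcal W_j(x)$, and $i,i'$ are central with $\min\{c(i),j\}=\min\{c(i'),j\}$, then $w_i\approx_{\beta_j}w_{i'}$.

The claim $(\mathrm I_0)$ is immediate. Assume $(\mathrm I_j)$ for some $j\le k$, and fix $w\in\mathcal W_j(x)$. There are positive numbers $\alpha_0,\dots,\alpha_{k+1}$, with $\alpha_c=\alpha_j$ for all $c\ge j$, such that
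$$w_i/s_{x,i}^2\approx_{\beta_j+6\omega}\alpha_{c(i)}\qquad\text{for all central }i.$$
With the convention $n_{k+1}:=0$, define
$$T:=\sum_{c=0}^k\alpha_cn_c,\qquad h_l:=\alpha_ln_l+\phi\sum_{c<l}\alpha_cn_c\quad(0\le l\le k+1).$$

**The later coordinates look alike.** Clearly $h_l\le T$ for every $l$. For $l\ge j+1$, we have $\alpha_ln_l\le\alpha_jn_j/\rho\le\epsilon\phi T$, so $h_l\le(1+\epsilon)\phi T$. Moreover,
$$\sum_{c>j}\alpha_cn_c\le\frac{\alpha_jn_j}{\rho-1}\le\epsilon\alpha_jn_j,$$
so $h_l\ge\phi\sum_{c\le j}\alpha_cn_c\ge\phi T/(1+\epsilon)$. Therefore
$$h_l\approx_\epsilon\phi T\qquad\text{for all }l\ge j+1.\tag{7}$$

**The matrix $H_x(w)$.** Replace the coefficient $w_i/s_{x,i}^2$ of each central constraint by $\alpha_{c(i)}$. Within a block, the set of normals of a given level is invariant under changing the sign of any one coordinate, including $t$. Each central block therefore contributes a diagonal matrix. No other constraint involves the coordinates $y_g$ of that block.

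By (4), the levels $0,\dots,k$ contribute an amount $\approx_\epsilon h_l$ to the diagonal entry of $y_g(l)$. Within $y_g$, level $k+1$ affects only the hidden coordinate, where it adds at most
$$6\alpha_{k+1}=6\alpha_k\le\alpha_kn_k/\rho\le\epsilon h_{k+1}.$$
Consequently,
$$H_x(w)\approx_{\beta_j+8\omega}\Big(\bigoplus_{g\text{ central}}\operatorname{diag}(h_0,\dots,h_{k+1})\Big)\oplus R,\tag{8}$$
where $R$ is a positive definite matrix on the remaining coordinates, which include $t$.

In a tied block, two thirds of the constraints of each level have $t$-coefficient $\pm\epsilon$. Hence $R\succeq\frac23q\epsilon^2T\,e_te_t^\top$, which implies
$$(R^{-1})_{tt}\le\frac3{2q\epsilon^2T}.\tag{9}$$

**The scores.** Let $i$ be a central constraint of level $c$, with block vector $a$. Consider the quadratic form of its normal in the inverse of the right side of (8). The block coordinates contribute $\sum_la(l)^2/h_l\ge1/T$. By (9), the coordinate $t$ contributes at most $3/(2qT)\le2\epsilon/T$. Accounting for the slack, we obtain
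$$\theta_{x,i}(w)\approx_{\beta_j+16\omega}\sum_l\frac{a(l)^2}{h_l}.$$
If $c\le j$, then by (4) this sum is $\approx_\epsilon h_c^{-1}+\phi\sum_{l>c}h_l^{-1}$. If $c\ge j+1$, then $a$ is a unit vector supported on the coordinates $l\ge j+1$, and by (7) the sum is $\approx_\epsilon(\phi T)^{-1}$.

In both cases, $\theta_{x,i}(w)$ is within a factor $e^{\beta_j+17\omega}$ of a number that depends on $i$ only through $\min\{c(i),j+1\}$. This holds for every $w\in\mathcal W_j(x)$, so condition (1) gives $(\mathrm I_{j+1})$.

**Conclusion.** Apply (7)–(9) with $j=k$. The hidden coordinate of each central block has variance at least $v:=e^{-\beta_k-9\omega}/(\phi T)$, whereas
$$\operatorname{Var}(t)\le\frac{3e^{\beta_k+8\omega}}{2q\epsilon^2T}=\frac{3\phi\,e^{2\beta_k+17\omega}}{2q\epsilon^2}\,v.$$
The lemma follows from (6) and $\phi/\epsilon^2=B^3/\rho$. ∎

### 4.6 Proof of Lemma 7

If $\xi_g$ has variance $2u$, a Gaussian integral gives
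$$\mathbb E\exp\Big(\frac{y_g^2-(y_g+\xi_g)^2}4\Big)=\frac1{\sqrt{1+u}}\exp\Big(\frac{y_g^2\,u}{4(1+u)}\Big)\le(1+u)^{-1/4},$$
where we used $|y_g|\le1$ and $u/(1+u)\le\log(1+u)$. By independence and Markov's inequality, the probability in question is at most $(1+v/2)^{-q/4}$. Bernoulli's inequality bounds this by $8/(qv)$. ∎

## 5 Discussion

We have shown that the Dikin and Vaidya rates are the first two terms of a sequence of optimal rates, indexed by the number of rounds of leverage scores. Within the class considered here, improving the exponent of $n$ requires another round.

The result has several limits. Theorem 1 concerns reversible chains with centered Gaussian proposals. It says nothing about Hamiltonian methods such as that of Gatmiry et al. (2023), or about weights that violate condition (1). Some condition of this kind is necessary in our model: at a point where all scores are distinct, $\mathcal W_1^\infty(x)$ contains every weight vector. The constant $\Lambda$ is large, and we have not matched the dependence on the warmness $M$.

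Two quantitative gaps remain. The number of rounds needed for $\tilde O(d^2)$ mixing is known only to lie between our cube-root logarithmic bound and a polylogarithm. Theorem 4 leaves a factor of $\log\log(n/d)$, and it does not cover randomized algorithms.

## Appendix A: Analysis of the iterated Vaidya walk

### A.1 Auxiliary results

For distinct $x,y\in\operatorname{int}\mathcal K$, let $x^*,y^*$ be the endpoints of the chord through them, in the order $x^*,x,y,y^*$. The cross-ratio satisfies
$$d_{\mathcal K}(x,y):=\frac{\|x-y\|\,\|x^*-y^*\|}{\|x^*-x\|\,\|y-y^*\|}\ge\max_i\frac{|a_i^\top(x-y)|}{s_{x,i}};\tag{10}$$
see Chen et al. (2018, Section 5.2). We use the following known result.

**Lemma 8** (Lovász, 1999; Chen et al., 2018, Section 5.1). *Let $\Delta,\varrho\in(0,1)$. Suppose that the one-step distributions of a $\pi^*$-reversible chain from $x$ and $y$ have total variation distance at most $1-\varrho$ whenever $d_{\mathcal K}(x,y)<\Delta$. From any $M$-warm start, its lazy version is then within total variation distance $\sqrt M\exp(-N\Delta^2\varrho^2/C)$ of $\pi^*$ after $N$ steps.*

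The next lemma lets us avoid differentiating the weights.

**Lemma 9.** *Fix $\varphi\in\mathbb R^n_{>0}$, and let*
$$H(u):=\sum_l\varphi_le^{u_l}a_la_l^\top,\qquad\psi_i(u):=\log\frac{a_i^\top H(u)^{-1}a_i}{a_i^\top H(0)^{-1}a_i}.$$
*There is a row-stochastic matrix $\Pi$, independent of $u$, such that $|\psi(u)+\Pi u|\le\Pi u^2$ whenever $\|u\|_\infty\le1$.*

**Lemma 10.** *If $\|G_x^{1/2}(y-x)\|\le\sqrt h/20$, then the non-lazy one-step distributions of Algorithm 1 from $x$ and $y$ have total variation distance at most $19/20$.*

### A.2 Proof of Theorem 2

Since $\sum_i\bar w_{x,i}=d$, inequality (10) gives $d_{\mathcal K}(x,y)\ge\|G_x^{1/2}(y-x)\|/\sqrt d$. By Lemma 10, we may apply Lemma 8 with $\varrho=1/20$ and
$$\Delta^2=\frac h{400d}=\frac1{4\cdot10^6\cdot16^k\,d^2\gamma_k}.\qquad∎$$

### A.3 Proof of Lemma 9

Fix $i$. Put $v:=H(0)^{-1}a_i$, $\tau:=a_i^\top v$ and $\Pi_{il}:=\varphi_l(a_l^\top v)^2/\tau$. These entries sum to one over $l$. By Cauchy–Schwarz,
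$$a_i^\top H(u)^{-1}a_i\ge\frac{(a_i^\top v)^2}{v^\top H(u)v}=\frac\tau{(\Pi e^u)_i}.$$
We also have $a_i=\sum_l\varphi_l(a_l^\top v)a_l$. A second use of Cauchy–Schwarz gives
$$(a_i^\top z)^2\le\tau\,(\Pi e^{-u})_i\;z^\top H(u)z\qquad\text{for all }z.$$
Hence $-\log(\Pi e^u)\le\psi(u)\le\log(\Pi e^{-u})$. The claim follows from $\log s\le s-1$, together with $e^s\le1+s+s^2$ for $|s|\le1$. ∎

### A.4 Proof of Lemma 10

By affine invariance, we may assume $G_x=I$. For $z=x+\sqrt h\,\xi$, put $\eta_i(\xi):=a_i^\top(z-x)/s_{x,i}$. By (2), each $\eta_i$ is a linear functional of norm at most $\sqrt{h\gamma_k}=r/\sqrt d$.

Let $\xi\sim\mathcal N(0,I)$ and $\mathcal E:=\{\|\xi\|\le10\sqrt d\}$. This event is symmetric, and it has probability at least $0.99$ by Markov's inequality. On it we have $\|\eta\|_\infty\le10r\le0.1$, so $z\in\operatorname{int}\mathcal K$. For a random vector $X$, define
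$$[X]_\nu:=\max_i\big(\mathbb E\,|X_i|^\nu\mathbf 1_{\mathcal E}\big)^{1/\nu}.$$
Multiplication by a fixed row-stochastic matrix does not increase this seminorm.

**Step (A): Changes in the weights.** On $\mathcal E$, let
$$u_i^{(j)}(\xi):=\log\frac{w^{(j)}_{z,i}/s_{z,i}^2}{w^{(j)}_{x,i}/s_{x,i}^2}.$$
The definition of the weights gives
$$u^{(0)}=-2\log(1-\eta),\qquad u^{(j+1)}=u^{(j)}+u^{(0)}+\psi^{(j)}(u^{(j)}).\tag{11}$$
Here $\psi^{(j)}$ is the map of Lemma 9 for $\varphi_l=w^{(j)}_{x,l}/s_{x,l}^2$. Its matrix $\Pi^{(j)}$ does not depend on $\xi$.

We have $|u^{(0)}|\le3|\eta|$, and $|\psi^{(j)}(u)|\le2\Pi^{(j)}|u|$ when $\|u\|_\infty\le1$. Induction on $j\le k$ gives
$$\|u^{(j)}(\xi)\|_\infty\le3\cdot4^j\|\eta\|_\infty\le\frac{0.03\,\|\xi\|}{\sqrt d}\le0.3,\qquad[u^{(j)}]_4\le4^j[u^{(0)}]_4\le\frac{4^{j+1}r}{\sqrt d}.\tag{12}$$

The even part $\bar u^{(j)}:=u^{(j)}(\xi)+u^{(j)}(-\xi)$ is smaller. First, $0\le\bar u^{(0)}=-2\log(1-\eta^2)\le3\eta^2$, so $[\bar u^{(0)}]_2\le6r^2/d$. Next, (11) and Lemma 9 give
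$$[\bar u^{(j+1)}]_2\le2[\bar u^{(j)}]_2+[\bar u^{(0)}]_2+2[u^{(j)}]_4^2.$$
By induction, $[\bar u^{(j)}]_2\le16^{j+1}r^2/d$. With $\kappa:=4^{k+1}r=1/25$, we conclude that for all $j\le k$,
$$[u^{(j)}]_4^2\le\kappa^2/d\qquad\text{and}\qquad[\bar u^{(j)}]_2\le\kappa^2/d.\tag{13}$$

**Step (B): Acceptance.** Index the pairs $(i,j)$ by $\alpha$. Let $u_\alpha:=u_i^{(j)}$ and $f_\alpha:=(w^{(j)}_{x,i}/(k+1))^{1/2}a_i/s_{x,i}$. Then
$$\sum_\alpha f_\alpha f_\alpha^\top=I,\qquad\sum_\alpha\|f_\alpha\|^2=d,\qquad G_z=\sum_\alpha e^{u_\alpha}f_\alpha f_\alpha^\top.$$
By the Cauchy–Binet formula, $\log\det G_z$ is a convex function of $(u_\alpha)$. It therefore lies above its tangent at zero, which is $\sum_\alpha\|f_\alpha\|^2u_\alpha$. On $\mathcal E$, it follows that
$$J(\xi):=\log\frac{p_z(x)}{p_x(z)}=\frac12\log\det G_z-\frac12\xi^\top(G_z-I)\xi\ge\frac12\sum_\alpha\Big(\|f_\alpha\|^2u_\alpha-(u_\alpha+u_\alpha^2)(f_\alpha^\top\xi)^2\Big).$$
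Adding this inequality for $\xi$ and $-\xi$ gives $J(\xi)+J(-\xi)\ge-Y$, where
$$Y:=\frac12\sum_\alpha\Big(\|f_\alpha\|^2|\bar u_\alpha|+\big(|\bar u_\alpha|+u_\alpha(\xi)^2+u_\alpha(-\xi)^2\big)(f_\alpha^\top\xi)^2\Big).$$
Using (13), Cauchy–Schwarz and $\mathbb E(f_\alpha^\top\xi)^4=3\|f_\alpha\|^4$, we find
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le\tfrac12(1+3\sqrt3)\kappa^2<0.01.$$
Thus, with probability at least $0.98$, the event $\mathcal E$ holds and at least one of $J(\xi)$, $J(-\xi)$ is at least $-1/2$. By symmetry,
$$\mathbb P\big[\mathcal E\text{ and }p_z(x)\ge e^{-1/2}p_x(z)\big]\ge0.49.\tag{14}$$

**Step (C): Overlap.** Write $y=x+\sqrt h\,\zeta$ with $\|\zeta\|\le1/20$. By (12) applied to $\zeta$, we have $G_y\approx_{0.03\|\zeta\|/\sqrt d}I$. Therefore
$$\operatorname{KL}(p_x\|p_y)=\tfrac12\big(\operatorname{trace}G_y-d-\log\det G_y+\zeta^\top G_y\zeta\big)\le\|\zeta\|^2.$$
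Pinsker's inequality gives $\|p_x-p_y\|_{\rm TV}\le1/20$, and hence
$$\mathbb P\big[p_y(z)<p_x(z)/2\big]\le0.1.\tag{15}$$

For the reverse densities, on $\mathcal E$ we have
$$\log\frac{p_z(y)}{p_z(x)}=\zeta^\top G_z\xi-\tfrac12\zeta^\top G_z\zeta\ge-|\zeta^\top G_z\xi|-0.01.$$
Since $|e^{u_\alpha}-1|\le2|u_\alpha|$, Cauchy–Schwarz gives
$$|\zeta^\top G_z\xi|\le|\zeta^\top\xi|+2\|\zeta\|\Big(\sum_\alpha u_\alpha^2(f_\alpha^\top\xi)^2\Big)^{1/2}.$$
By (13), the last sum has expectation at most $\sqrt3\,\kappa^2$ on $\mathcal E$. Thus $\mathbb E[|\zeta^\top G_z\xi|\mathbf 1_{\mathcal E}]\le2\|\zeta\|\le0.1$, and Markov's inequality yields
$$\mathbb P\big[\mathcal E\text{ and }p_z(y)<e^{-1.01}p_z(x)\big]\le0.1.\tag{16}$$

By (14)–(16), with probability at least $0.29$ under $z\sim p_x$, we have $z\in\operatorname{int}\mathcal K$ and
$$\min\{p_x(z),\,p_z(x),\,p_y(z),\,p_z(y)\}\ge p_x(z)/5.$$
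The left side is the minimum of the densities of accepted moves from $x$ and from $y$. The two transition distributions therefore share mass at least $0.29/5>1/20$. ∎

## Appendix B: Proof of Theorem 4

We modify the block of Section 4.1 so that the approximate ties become exact. Let $R$ be a power of two with $k+2\le R<2(k+2)$. Keep $k+2$ columns of a Hadamard matrix of order $R$. Its rows and their negatives form a list of $2R$ sign vectors $\varsigma$ with $\sum\varsigma\varsigma^\top=2R\,I$.

For $0\le c\le k+1$, put $p_c:=\rho^{k+1-c}$. Put $q_c:=p_{c+1}-p_{c+2}$ for $c<k$, and $q_c:=0$ otherwise. Let $\nu_c:=p_c+(k-c)q_c\le2p_c$. Level $c$ consists of $\nu_c$ copies of each of the $2R$ constraints $a^\top y\le1$ with
$$a=\nu_c^{-1/2}\Big(\sqrt{p_c}\,\varsigma_ce_c+\sqrt{q_c}\sum_{l=c+2}^{k+1}\varsigma_le_l\Big).$$
These are unit vectors, and the tilt now skips coordinate $c+1$. A block has at most $8R\rho^{k+1}$ constraints. The product of $d/(k+2)$ blocks therefore has $n\le16\rho^{k+1}d$ constraints.

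We claim that for $j\le k$, every $w\in\mathcal W_j^\infty(0)$ gives one weight $\alpha_c$ to all constraints of level $c$, with $\alpha_c=\alpha_j$ for $c\ge j$. This is true for $j=0$. For weights of this form, $H_0(w)$ equals $2R\operatorname{diag}(h_0,\dots,h_{k+1})$ on each block, where
$$h_l=\alpha_lp_l+\sum_{c\le l-2}\alpha_cq_c.$$
Thus $\theta_{0,i}(w)$ depends only on the level of $i$. Moreover, for $j+1\le l\le k$,
$$h_{l+1}-h_l=\alpha_j\,(p_{l+1}-p_l+q_{l-1})=0.$$
Normals of level at least $j+1$ are unit vectors supported on the coordinates $l\ge j+1$. They therefore all have the same sensitivity $1/(2Rh_{k+1})$, which proves the claim for $j+1$.

For $j=k$ we have $\alpha_{k+1}=\alpha_k$, and so
$$h_{k+1}=\alpha_kp_{k+1}+\sum_{c<k}\alpha_cq_c\le\frac1\rho\sum_{c\le k}\alpha_cp_c.$$
The total weight is at least $\frac d{k+2}\cdot2R\sum_{c\le k}\alpha_cp_c$, and the largest sensitivity is at least $1/(2Rh_{k+1})$. Multiplying these bounds gives $D_0(w)\ge\rho/(k+2)$. ∎
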